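# How few scientists? On Critical Mass in Expanding-Frontier Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A discovery system that runs until it succeeds needs a finite expected cost. Can this require a minimum number of separate searches? We answer this question for the `ISLAND` model, in which Gaussian belief states explore an expanding hypothesis graph. Under Thompson sampling, the probability that a state has missed a true hypothesis after $t$ tests is $t^{-\gamma+o(1)}$. We determine $\gamma$ on every finite connected graph by a minimum-cut formula, which involves neither the priors, the noise level nor the acceptance thresholds. The formula yields a critical mass. Let $R$ be the ratio of the strongest competing effect to the target's effect. When the frontier is not the bottleneck, $M$ isolated states have finite expected cost if and only if $M>R^2$. With the effects used in the original bridge simulations, the pooled state has infinite expected cost, while in large worlds two isolated states suffice with high probability. When states share observations over a network, their effective number lies between its fractional domination number and its independence number. A single state connected to all others reduces that number to one.

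## 1 Introduction

Strong findings compete with weak ones for experimental attention. A search that favours promising hypotheses keeps returning to its best result, and it revisits an inconclusive hypothesis less often after each inconclusive test. If that hypothesis is true, or must be resolved before a true one becomes accessible, a short run of ambiguous data can cause a very long delay.

Anonymous (2026), henceforth *the source*, introduces `ISLAND` to ask how many isolated belief states should share a fixed budget. It proves that its acquisition rules eventually find every reachable truth, but gives no rate (its Prop. B.27). Its crossover theorems concern surrogate processes (its Props. 3.3 and B.20), in which the number of states never decides whether the expected discovery time is finite. Thompson sampling is also the exception in its experiments, where splitting helps only over a band of budgets.

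Bandit theory suggests that this rule has heavy tails: regret-optimal algorithms neglect the best arm with probability roughly $1/t$ (Fan & Glynn, 2021; further related work in App. A). Discovery differs in two ways. The target need not be the best arm, and it cannot be tested until other hypotheses have been resolved.

We ask for the *smallest* number of states with which discovery has finite expected cost, and answer the question for the Gaussian search process itself.

**Contributions.**

1. **For one state**, we determine the tail exponent of the Thompson discovery time on every finite connected hypothesis graph.
2. **For isolated states**, we find the critical number, including the boundary case, and prove that splitting eventually beats pooling in every bridge world.
3. **For communicating states**, we bound the exponent on every network and characterise the networks that improve on a single state.

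## 2 Expanding-Frontier Discovery with Thompson Sampling

We use the source's model, shifting and rescaling effects so that the truth threshold is $0$ and the observation variance is $1$.

**World and hypothesis graph.** The hypotheses form a finite connected graph $\mathcal H$ with $N$ vertices. Hypothesis $h$ has a fixed effect $\mu_h\ne0$ and is true when $\mu_h>0$. A test of $h$ returns an independent $\mathcal N(\mu_h,1)$ observation. The target $H^\star$ is a true hypothesis with effect $\mu_\star$. Write

$$b_\star=\max_{h\ne H^\star}\mu_h,\qquad R=b_\star/\mu_\star .$$

**Observations and beliefs.** A state has independent priors $\mathcal N(\mu_{0,h},1/\kappa_h)$ with $\kappa_h>0$. After observations $\xi_{h,1},\dots,\xi_{h,k}$, put

$$X_h(k)=\kappa_h\mu_{0,h}+\sum_{j\le k}\xi_{h,j},\qquad r_h(k)=\sqrt{\kappa_h+k},\qquad Z_h(k)=\frac{X_h(k)}{r_h(k)}.$$

The posterior has mean $\hat\mu_h=Z_h/r_h$ and standard deviation $1/r_h$.

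**Resolution and frontier expansion.** Fix $z_+,z_->0$ and an integer $m\ge1$. A hypothesis is *accepted* once $Z_h(k)\ge z_+$ at some count $k\ge m$, and *rejected* once $Z_h(k)\le-z_-$ at such a count. Either event *resolves* it, and rejection does not preclude later acceptance. A state starts from a nonempty set of true *seeds*, which count as resolved and do not include the target. Its *candidates* are the resolved hypotheses and their neighbours.

**Acquisition.** At test $s$, each candidate draws $\hat\mu_h+\zeta_{h,s}/r_h$, where the $\zeta_{h,s}$ are independent standard normals. The candidate with the largest draw is tested.

**Discovery cost.** Let $T$ be the number of tests until a state accepts $H^\star$. When $M$ isolated states take turns, let $T^{(M)}$ be the total number of tests until one of them accepts it. Then $J(B,M)=\Pr(T^{(M)}\le B)$ is the success probability at budget $B$. All probabilities condition on the world, seeds and priors.

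## 3 Theoretical Analysis

We determine the tail of $T$ (Sec. 3.1), derive the critical mass (Sec. 3.2), and compare pooled with isolated search (Sec. 3.3). Proofs are in App. B.

### 3.1 Graph constraints: a cut law for discovery times

For $A\subseteq\mathcal H$, let $\partial A$ be the set of vertices outside $A$ with a neighbour in $A$. Call $A$ a *basin* if it contains the seeds, each of its vertices is joined to a seed within $A$, and $H^\star\notin A\cup\partial A$. With $b(A)=\max_{h\in A}\mu_h$, define

$$\gamma_{\rm cut}=\min_{A\text{ basin}}\frac{\sum_{h\in\partial A}\mu_h^2}{b(A)^2},\qquad \gamma_\star=\min\{1,R^{-2}\},\qquad \gamma=\min\{\gamma_\star,\gamma_{\rm cut}\}. \tag{1}$$

If there is no basin, set $\gamma_{\rm cut}=\infty$.

**Theorem 3.1 (Cut law).** *Under Thompson sampling, as $t\to\infty$:*

*(i) $\Pr(T>t)=t^{-\gamma+o(1)}$.*

*(ii) If $R\ge1$, then $\Pr(T>t)\ge c\,t^{-1/R^2}$ for some $c>0$.*

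*(iii) If $R<1$ and $\gamma_{\rm cut}>1$, then $\Pr(T>t)\le t^{-1}\exp\{-c(\log t)^{2/3}\}$ for some $c>0$.*

To interpret (1), suppose the best accessible effect is $b$. A hypothesis whose posterior mean stays near zero receives about $k=2\log t/b^2$ of the first $t$ tests. The probability that these observations remain ambiguous is about $e^{-k\mu_h^2/2}=t^{-\mu_h^2/b^2}$. Discovery stalls if this happens to the target, or to the whole boundary of a basin. The cap at $1$ comes from a few very poor observations of the target.

Parallel routes therefore raise the exponent, and strong findings inside a basin lower it. The priors, $z_\pm$ and $m$ do not appear, and the ratios in (1) do not depend on the noise level.

### 3.2 The critical number of states

Let $\gamma_i$ be the exponent (1) for the seeds of state $i$.

**Theorem 3.2 (Critical mass).** *For $M$ isolated Thompson states with arbitrary seeds and priors,*

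$$1-J(B,M)=B^{-(\gamma_1+\dots+\gamma_M)+o(1)}\qquad(B\to\infty).$$

*If $M\le R^2$, then $\mathbb E\,T^{(M)}=\infty$ on every graph. If $\gamma_{\rm cut}>1$ for every state, then*

$$\mathbb E\,T^{(M)}<\infty\iff M>R^2 .$$

A target one third as strong as the best competing effect thus needs at least ten states. Nine find it almost surely, but at infinite expected cost, however their priors are chosen. A narrow frontier can raise the requirement. On the path seed–$h$–target, the expected cost is infinite whenever $M<(\mu_{\rm seed}/\mu_h)^2$.

Among the source's four rules, only Thompson sampling has this threshold.

**Proposition 3.3 (Other acquisition rules).** *Under the source's uniform, entropy-softmax and LUCB-style rules, $\Pr(T>t)\le Ce^{-ct}$ for some $C,c>0$. One state therefore has finite expected cost.*

### 3.3 Pooled and isolated states

A pooled state holds all the seeds, so it may have more routes to the target than any isolated state. This never gives it a better exponent than the isolated system.

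**Proposition 3.4 (Subadditivity in the seeds).** *Let $M\ge2$, and let $\gamma_0$ be the exponent for the union of the states' seed sets. Then $\gamma_0\le\sum_{i=1}^M\gamma_i$. If two states have a common initial candidate, the inequality is strict, and $J(B,M)>J(B,1)$ for all large $B$.*

**The $K$-bridge world.** This world has $n\ge2K$ variables, including $v_1,\dots,v_K$ and $v_1',\dots,v_K'$, where $K\ge3$. Hypotheses are sets of $2$ to $K$ variables. Two are adjacent when they differ by one addition, deletion or replacement. The seeds $\{v_j,v_j'\}$ and the target $\{v_1,\dots,v_K\}$ are the only truths.

In the source's principal simulations, all truths have the same margin $b_\star$ above the threshold, and false effects are uniform on $[-b_\star,0)$. We take these draws to be independent. Define a state's *width* by

$$w=\min_{A\text{ basin}}\sum_{h\in\partial A}\min\{1,\mu_h^2/b_\star^2\}\le\gamma_{\rm cut}.$$

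**Corollary 3.5 (Bridge world).** *(i) In every bridge world, every fixed $M\ge2$ beats the pooled Thompson state at all sufficiently large budgets.*

*(ii) With the simulation effects, the pooled state has infinite expected cost for every draw. For fixed $K$, with probability $1-e^{-\Omega(n)}$ over the draw, every state has width at least $(n-K)/(K(K+1))$. For large $n$, it then holds for every fixed $M$ that $1-J(B,M)=B^{-M+o(1)}$.*

For cumulative acceptance, the advantage of splitting under Thompson sampling is therefore never confined to a bounded band of budgets.

## 4 Search Organisation under Communication

Let $G$ be an undirected graph on the $M$ states, with closed neighbourhoods $G[i]$. States take turns in cyclic order. Each observation is passed at once to the tester's neighbours, who process it as their own. Let $T_G$ be the total number of tests until some state accepts the target.

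Write $\alpha(G)$ for the independence number. The fractional domination number $d_f(G)$ is the least total of nonnegative vertex weights that give every $G[i]$ weight at least $1$.

**Theorem 4.1 (Effective number of states).** *Suppose every state has width at least $M$.*

*(i) For every network,*

$$B^{-\alpha(G)\gamma_\star-o(1)}\le\Pr(T_G>B)\le B^{-d_f(G)\gamma_\star+o(1)}.$$

*(ii) If some state is adjacent to all others, and the states have a common prior precision for the target, then $\Pr(T_G>B)=B^{-\gamma_\star+o(1)}$.*

Any network with an edge has a smaller exponent than isolation, and a cycle retains between $M/3$ and $M/2$ effective states. Also, $d_f(G)=1$ exactly when some vertex is adjacent to all others. Under these hypotheses, **a community improves on the exponent of one state if and only if nobody is connected to everybody**.

The star is the surprising case, since its leaves never see each other's data. Failure occurs when each leaf gets one *encouraging* observation. The hub sees them all, becomes the most optimistic state, and performs all further tests of the target. One unlucky sequence then misleads everyone.

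## 5 Discussion

**How few scientists?** Under Thompson sampling on a wide frontier, the answer is $\lfloor R^2\rfloor+1$. This number is set by effect sizes and does not depend on a budget. It requires separate evidence: different priors leave the exponent unchanged, whereas shared observations lower it.

**Limitations.** The results are asymptotic in a fixed world, and the exponents may emerge only at budgets far beyond those simulated in the source. We use its cumulative acceptance criterion, whereas its bridge experiments use final posteriors. The mechanism relies on its convention that accepted hypotheses remain selectable. Theorem 3.2 leaves open the case $\sum_i\gamma_i=1$ when a cut is the bottleneck.

**Implications and future directions.** A system that retests its successes may need more independent searches as its best finding gets stronger. The exact exponent on a general communication network remains open. The star shows that it is not always $\alpha(G)\gamma_\star$.

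## References

Anonymous. How many scientists? On epistemic diversity in expanding-frontier discovery. Under review at ICLR 2027, 2026.

V. Bala and S. Goyal. Learning from neighbours. *Review of Economic Studies*, 65, 1998.

L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412, 2011.

S. Buccapatnam, A. Eryilmaz, and N. Shroff. Stochastic bandits with side observations on networks. *SIGMETRICS*, 2014.

L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

L. Fan and P. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

C. Gomes, B. Selman, and H. Kautz. Boosting combinatorial search through randomization. *AAAI*, 1998.

Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.

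J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.

R. Kolla, K. Jagannathan, and A. Gopalan. Collaborative learning of stochastic bandits over a social network. arXiv:1602.08886, 2016.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

T. Lykouris, É. Tardos, and D. Wali. Feedback graph regret bounds for Thompson sampling and UCB. arXiv:1905.09898, 2019.

D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 68, 2020.

K. Zollman. The communication structure of epistemic communities. *Philosophy of Science*, 74, 2007.

# Supplementary Information

## A Related Work

**Heavy tails in bandits.** The closest result is that of Fan & Glynn (2021). They prove regret-tail lower bounds for asymptotically optimal algorithms, with exact exponent $1$ in the Gaussian case, and matching upper bounds more generally for KL-UCB. The cap at $1$ in (1) is their phenomenon, and our change of measure in App. B.5 follows their method. That low regret slows identification is also known (Bubeck et al., 2011; Russo, 2020). Honda & Takemura (2014) show how poor early observations can delay Thompson sampling when variances are unknown. Fan & Glynn (2022) and Han (2026) describe its typical pull counts.

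**Restart and portfolio search.** Independent runs are a standard remedy for heavy-tailed running times (Luby et al., 1993; Gomes et al., 1998). That their tail exponents add is elementary. The work here lies in finding the exponent and resolving the boundary case.

**Learning on networks.** Bala & Goyal (1998) show that universally observed agents can prevent myopic learners from finding the best action. Zollman (2007) finds in simulations that sparser communities are more reliable. Kolla et al. (2016) study regret with neighbour-shared observations, and show that the leaves of a large star typically explore separately. Fractional domination and independent-set layering appear in regret analyses with side observations (Buccapatnam et al., 2014; Lykouris et al., 2019), and we borrow both devices.

**Distinction.** These works concern regret or the best action in a fixed action set. We study acceptance of a possibly inferior hypothesis behind an expanding frontier. This setting produces exponents below $1$, their dependence on vertex cuts, and the critical mass.

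## B Formal Analysis and Proofs

### B.1 Conventions

As in the source, each hypothesis has an independent *stack* $(\xi_{h,k})_{k\ge1}$ of observations, revealed in order. Constants $c,C>0$ may depend on everything except $t$, which is large. Let $L=\log t$, let $\bar\Phi$ be the standard normal tail, and define $u,v$ by

$$\bar\Phi(u)=1/t,\qquad \bar\Phi(v)=L^5/t .$$

For $x\ge0$, the function $e^{x^2/2}\bar\Phi(x)$ is decreasing, at most $1$, and of order $1/x$ at infinity. Hence $u^2/2$ and $v^2/2$ both equal $L-O(\log L)$. Also $e^{-u^2/2}\ge1/t$ and $\bar\Phi(u+C/u)\ge c/t$.

### B.2 Upper bounds in Theorem 3.1

Fix $0<\varepsilon<\min_h|\mu_h|$ and put $\ell=\lceil L^2\rceil$. A hypothesis is *young* while it has fewer than $\ell$ observations, and *mature* afterwards. Within the first $t$ tests, fix $N\ell+1$ disjoint blocks of $\lfloor t/(N\ell+1)\rfloor$ consecutive tests. Let $\mathcal G$ be the event that, for every $h$:

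- $|\hat\mu_h(k)-\mu_h|\le\varepsilon/2$ for all $k\ge\ell$;
- $|\zeta_{h,s}|\le L^{3/4}$ for all $s\le t$;
- every block contains a test $s$ with $\zeta_{h,s}\ge v$.

By union bounds, these conditions fail with probability at most $e^{-cL^2}$, $e^{-cL^{3/2}}$ and $e^{-cL^3}$ respectively. So $\Pr(\mathcal G^c)$ is smaller than every power of $t$. On $\mathcal G$, a mature hypothesis $h$ is resolved, is accepted if true, and draws at most $\mu_h+\varepsilon$.

**A quiet block.** Work on $\mathcal G\cap\{T>t\}$, so that the target stays young. At most $N\ell$ tests select young hypotheses, so some block contains none. During this block the candidate set and all young posteriors are fixed, and every winning draw is mature.

Suppose all mature effects are at most $b>0$, and put $y=b+\varepsilon$. Each young candidate $h$ loses a test at which $\zeta_{h,s}\ge v$. Its count $k$ therefore satisfies

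$$y\,r_h(k)-Z_h(k)\ge v. \tag{2}$$

In particular $k\ge1$.

**The cost of (2).** The variables

$$W_h=\max_{1\le k\le\ell}\ k^{-1/2}\Big|\sum_{j\le k}(\xi_{h,j}-\mu_h)\Big|$$

are independent, and $\Pr(W_h\ge x)\le2\ell e^{-x^2/2}$. Write $r=r_h(k)$ and $Z=Z_h(k)$. The identity $\sum_{j\le k}(\mu_h-\xi_{h,j})=r(\mu_hr-Z)+\kappa_h(\mu_{0,h}-\mu_h)$ gives

$$W_h\ge k^{-1/2}\Big|\sum_{j\le k}(\xi_{h,j}-\mu_h)\Big|\ge\sqrt{1+\kappa_h/k}\;|\mu_hr-Z|-C. \tag{3}$$

*Case 1: the target is a candidate in the quiet block.* Take $b=b_\star$ and $\theta=\min\{1,\mu_\star/y\}$. The target has $Z<z_+$. For $k\ge m$ this holds because it is not accepted, and for $k<m$ it follows from (2). Thus

$$\mu_\star r-Z\ge\theta(yr-Z)-(1-\theta)Z\ge\theta v-z_+. \tag{4}$$

By (3), this case has probability at most $t^{-\theta^2+o(1)}$.

*Case 2: the target is not a candidate.* The resolved set $A$ is then a basin containing every mature hypothesis, so take $b=b(A)$. Each $h\in\partial A$ is an unresolved young candidate.

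- If $k\ge m$, then $Z$ is bounded and (2) gives $r\ge v/y-C$. Hence $W_h\ge|\mu_h|v/y-C$.
- If $k<m$, then $r$ is bounded and (2) gives $\mu_hr-Z\ge v-C$. Hence $W_h\ge\sqrt{1+\kappa_h/m}\;v-C$.

By independence, this case has probability at most

$$\sum_{A\text{ basin}}t^{-e(A)+o(1)},\qquad e(A)=\sum_{h\in\partial A}\min\Big\{\frac{\mu_h^2}{(b(A)+\varepsilon)^2},\ 1+\frac{\kappa_h}{m}\Big\}. \tag{5}$$

As $\varepsilon\downarrow0$, we have $\theta^2\to\gamma_\star$, and each $e(A)$ has limit at least $\min\{\gamma_{\rm cut},1+\min_h\kappa_h/m\}$. This proves the upper bound in (i).

**Proof of (iii).** Choose $\varepsilon$ so small that every $e(A)>1$ and $d=\mu_\star-b_\star-\varepsilon>0$. In Case 1, (2) gives $\mu_\star r-Z\ge v+dr$. By (3),

$$W_{H^\star}\ge v\sqrt{1+\kappa_{H^\star}/k}+d\sqrt k-C\ge v+cv^{1/3}.$$

The gain comes from the first term when $k\le v^{2/3}$ and from the second otherwise. Case 1 therefore has probability at most $2\ell\exp\{-v^2/2-cv^{4/3}\}\le t^{-1}e^{-c'L^{2/3}}$. The other contributions are smaller. □

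### B.3 Lower bounds in Theorem 3.1

The plan is to keep some strong hypothesis drawing near its true effect, and to give a set $U$ observations that stop it from competing.

**Lemma B.1 (Persistent leader).** *Let $U\subset\mathcal H$, and let $g\notin U$ be an initial candidate with $\mu_g=b>0$. For every large $s_0$, the following event $\mathcal L$ has positive probability:*

- *(L1) $|\hat\mu_h(k)-\mu_h|\le k^{-2/5}$ for all $h\notin U$ and $k\ge\sqrt{s_0}$;*
- *(L2) $|\zeta_{h,s}|\le\log s$ for all $h\notin U$ and $s>s_0$;*
- *(L3) the first $s_0$ tests select $g$.*

*On $\mathcal L$, suppose that up to test $s>s_0$, each $h\in U$ has had $Z_h<z_+$ after each of its observations and $\zeta_{h,s'}\le\log s'$ for $s'>s_0$. Then at test $s$ some candidate outside $U$ draws at least $b-s^{-1/6}$.*

*Proof.* By Gaussian tail bounds, (L1) and (L2) hold with probability tending to one as $s_0\to\infty$. Given the stacks and the noise after $s_0$, (L3) has positive probability.

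Choose $0<\varepsilon<b/3$ so that no effect lies in $(b-3\varepsilon,b)$. Call $h$ *strong* if $h\notin U$ and $\mu_h\ge b$. We claim that before each test $s>s_0$, some strong candidate has at least $\sqrt s$ observations. This suffices, because for large $s_0$ such a candidate draws at least

$$b-s^{-1/5}-s^{-1/4}\log s\ \ge\ b-s^{-1/6}\ >\ b-\varepsilon .$$

The claim holds at $s_0+1$ by (L3). Suppose it holds through $s$. At any test in $(s_0,s]$, a non-strong candidate with at least $\sqrt s$ observations draws at most

$$\max\{b-3\varepsilon+s^{-1/5},\ z_+s^{-1/4}\}+s^{-1/4}\log s<b-\varepsilon,$$

so it is not selected. Each non-strong hypothesis thus receives at most $\lceil\sqrt s\rceil$ of the first $s$ tests. Some strong candidate receives at least $s/N-\lceil\sqrt s\rceil\ge\sqrt{s+1}$ of them. □

Call an event $\mathcal B_h$ *blocking at level $b$* if it is determined by the stack of $h$ and, for some $1\le k_h\le Cu^2$, it implies

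$$Z_h(j)<z_+\quad(1\le j\le k_h),\qquad b\,r_h(k_h)-Z_h(k_h)\ge u+1/u. \tag{6}$$

**Lemma B.2 (Blocking).** *In the setting of Lemma B.1, let $\mathcal B_h$ be blocking at level $b$ for each $h\in U$. With probability at least $c\prod_{h\in U}\Pr(\mathcal B_h)$, all these events occur and no $h\in U$ receives more than $k_h$ of the first $t$ tests.*

*Proof.* Fix $C_1$ with $r_h(k_h)\le C_1u$ for all $h\in U$. Let $\mathcal D$ be the event that $\zeta_{h,s}\le\min\{u,\log s\}$ for all $h\in U$ and $s_0<s\le t$. For large fixed $s_0$,

$$\Pr(\mathcal D)\ge(1-1/t)^{t|U|}-|U|\sum_{s>s_0}\bar\Phi(\log s)\ge\tfrac12\,4^{-|U|}.$$

The events $\mathcal L$, $\mathcal D$ and $(\mathcal B_h)_{h\in U}$ depend on disjoint sets of variables, so they are independent.

On their intersection, suppose that $s\le t$ is the first test to select some $h\in U$ already at count $k_h$. Then $s>s_0$, and Lemma B.1 supplies a competing draw of at least $b-s^{-1/6}$. By (6), the draw of $h$ is at most $b-(u+1/u-\zeta_{h,s})/(C_1u)$.

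- If $s>u^{13}$, this is at most $b-1/(C_1u^2)<b-s^{-1/6}$.
- If $s\le u^{13}$, then $\zeta_{h,s}\le u/2$. The draw is at most $b-1/(2C_1)$, which is below $b-s^{-1/6}$ for large $s_0$.

In both cases $h$ loses, a contradiction. □

**Lemma B.3 (Blocking probabilities).** *For any $h$ and $b>0$, there are blocking events at level $b$ with the following properties.*

*(a) The first $k_h$ observations leave $h$ unresolved, and $\Pr(\mathcal B_h)\ge t^{-\mu_h^2/b^2-o(1)}$. If $0<\mu_h<b$, the $o(1)$ can be omitted.*

*(b) If $\mu_h=b$, then $\Pr(\mathcal B_h)\ge c/t$.*

*(c) For any fixed $k\ge1$, $\Pr(\mathcal B_h)\ge t^{-1-\kappa_h/k-o(1)}$.*

*Proof.* We drop the subscript $h$.

(a) Put $\theta=\mu/b$ and $z=\min\{z_+,z_-\}$. Fix $0<a<a'<z$, with $\theta a'<a$ if $0<\theta<1$. Let $k$ be the least integer with $br(k)\ge u+a'+1/u$, so that $br(k)=u+a'+O(1/u)$. The event

$$\mathcal B=\{|Z(j)|<z\text{ for }1\le j\le k,\quad a<Z(k)<a'\}$$

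is blocking and leaves $h$ unresolved.

Let $Q$ be the law under which the observations have mean zero. Under $Q$, the sequence $Z(j)$ is an Ornstein–Uhlenbeck process sampled at times $\log(\kappa+j)$, the time change used by Breiman (1967). With positive probability $Z(1)\in(a,a')$. From any point of $[a,a']$, and over any duration in $[1,2]$, the process stays in $(-z,z)$ and ends in $(a,a')$ with probability bounded below. Concatenating $O(\log u)$ such intervals gives $Q(\mathcal B)\ge u^{-C}$.

On $\mathcal B$, the log-likelihood ratio of the true law to $Q$ is

$$\mu r(k)Z(k)-\tfrac12\mu^2r(k)^2+O(1)=-\tfrac12\theta^2u^2+\theta u\,(Z(k)-\theta a')+O(1).$$

This proves the first bound. If $0<\theta<1$, the middle term is at least $cu$, which absorbs the factor $u^{-C}$. Then $\Pr(\mathcal B)\ge e^{-\theta^2u^2/2}\ge t^{-\theta^2}$.

(b) Choose $\delta>0$ with $\delta^{-1/2}>\kappa|\mu_0|+b+2$. Put $k=\lfloor\delta u^2\rfloor$ and $S_j=\sum_{i\le j}(\xi_i-b)$. For a constant $C_2$, let

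$$\mathcal B=\{S_k\le-u\sqrt k-C_2\}\cap\{S_j-(j/k)S_k\le2j\text{ for all }j\le k\}.$$

The two events are independent. The first has probability $\bar\Phi(u+C_2/\sqrt k)\ge c/t$. The second has probability at least $1-\sum_{j\ge1}e^{-2j}>1/2$, since $S_j-(j/k)S_k$ has variance at most $j$.

On $\mathcal B$, for $1\le j\le k$ we have $X(j)\le j(\kappa|\mu_0|+b+2-\delta^{-1/2})<0$. Also,

$$r(k)\,\big(br(k)-Z(k)\big)=\kappa(b-\mu_0)-S_k\ge u\sqrt k+C_2+\kappa(b-\mu_0).$$

Since $(u+1/u)\,r(k)=u\sqrt k+O(1)$, a large $C_2$ gives (6).

(c) Require the first $k$ observations to lie in $[-D-1,-D]$, where $D=u\,r(k)/k+C_3$. A large $C_3$ gives (6). The probability is at least $\exp\{-kD^2/2-O(u)\}=t^{-1-\kappa/k-o(1)}$. □

**Completion of the proof.** For a basin $A$, take $U=\partial A$ and $g\in A$ with $\mu_g=b(A)$. With positive probability, a finite initial history resolves a path inside $A$ from a seed to $g$ without testing $U$. Condition on such a history and regard the current posteriors as priors. While $\partial A$ is unresolved, the target is not a candidate. Lemmas B.2 and B.3(a) therefore bound the conditional failure probability below by

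$$t^{-\sum_{h\in\partial A}\mu_h^2/b(A)^2-o(1)}.$$

Next take $U=\{H^\star\}$ and $g\ne H^\star$ with $\mu_g=b_\star$. Again condition on a history that resolves a path to $g$. If the target lies on that path, require it to be rejected at its $m$-th observation. By (6), a blocked target is not accepted. Lemmas B.2 and B.3 give conditional failure probability at least $ct^{-1/R^2}$ when $R\ge1$, using (a) for $R>1$ and (b) for $R=1$. For $R<1$, part (c) with large $k$ gives at least $t^{-1-\eta}$ for any fixed $\eta>0$.

The constants may depend on the initial history, and Fatou's lemma removes the conditioning. This proves (ii) and the lower bound in (i). □

### B.4 Remaining proofs for Section 3

*Proof of Theorem 3.2.* After $B$ tests, state $i$ has made $B_i=B/M+O(1)$ of them. Independence gives $\Pr(T^{(M)}>B)=\prod_i\Pr(T_i>B_i)$, and Theorem 3.1(i) gives the exponent.

If $M\le R^2$, then $R\ge1$. Theorem 3.1(ii) bounds the product below by $cB^{-M/R^2}\ge c/B$, which is not summable.

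Now suppose $M>R^2$ and every state has $\gamma_{\rm cut}>1$. The exponent is $M\min\{1,R^{-2}\}$, which exceeds $1$ unless $M=1$ and $R<1$. In that case the bound of Theorem 3.1(iii) is summable. □

*Proof of Proposition 3.3.* Uniform and entropy-softmax selection give every candidate probability at least some $p>0$, because entropy is bounded. The LUCB-style rule first prefers candidates with $|Z_h|\le z_0$, for a fixed $z_0$, and then prefers smaller $r_h$.

Let $k_0\ge m$ be the least integer such that $\operatorname{sign}(\mu_h)Z_h(k)>\max\{z_+,z_-,z_0\}$ for all $h$ and all $k\ge k_0$. A Gaussian union bound shows that $k_0$ has an exponential tail. Before discovery, some candidate has fewer than $k_0$ observations. Otherwise all candidates would be resolved, connectivity would make every hypothesis a candidate, and the target would be accepted.

For the first two rules, condition on the stacks. Each test before discovery selects such a candidate with probability at least $p$, and this can happen at most $Nk_0$ times. Hence

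$$\Pr(T>t)\le\Pr(Nk_0>pt/2)+\Pr\{\mathrm{Bin}(t,p)\le pt/2\}.$$

For the LUCB-style rule, a candidate with fewer than $k_0$ observations beats any with at least $k_0+\max_h\kappa_h$. Thus $T\le N(k_0+\max_h\kappa_h+1)$. □

*Proof of Proposition 3.4.* All exponents are positive. If some $\gamma_i=\gamma_\star$, then $\sum_i\gamma_i>\gamma_\star\ge\gamma_0$.

Otherwise, let $A_i$ be an optimal basin for state $i$. The union $A=\bigcup_iA_i$ is a basin for the pooled seeds, with $b(A)\ge b(A_i)$ and $\partial A\subseteq\bigcup_i\partial A_i$. This proves the inequality.

Suppose states $i$ and $j$ share an initial candidate. Follow a path from it to the target, and let $h$ be the first vertex outside $A_i\cap A_j$. After exchanging $i$ and $j$ if necessary, $h\in\partial A_i$ and $h\in A_j\cup\partial A_j$. Then either $h\notin\partial A$, or $h$ is counted in two boundaries. In both cases the inequality is strict, and Theorem 3.2 gives the comparison of $J$. □

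*Proof of Corollary 3.5.* Distinct seeds $\{v_i,v_i'\}$ and $\{v_j,v_j'\}$ share the neighbour $\{v_i,v_j\}$. Any two states therefore have a common initial candidate, and Proposition 3.4 gives (i).

In (ii) we have $R=1$, so the pooled cost is infinite by Theorem 3.2. Consider a state holding $\{v_1,v_1'\}$. For each variable $x\notin H^\star$, take the path

$$\{v_1,v_1'\}\to\{v_1,x\}\to\{v_1,v_2,x\}\to\dots\to\{v_1,\dots,v_{K-1},x\}\to H^\star,$$

omitting the repeated vertex when $x=v_1'$. These $n-K$ paths have disjoint interiors, each consisting of at most $K-1$ false hypotheses. Every basin boundary meets every interior.

The width is therefore at least $\sum_xY_x$, where $Y_x$ is the minimum of $\mu_h^2/b_\star^2$ over the interior of path $x$. The $Y_x$ are independent and lie in $[0,1]$. Each has mean at least $2/(K(K+1))$, the second moment of the minimum of $K-1$ uniforms. Hoeffding's inequality and a union bound over the $K$ seeds give the width bound. Once the width exceeds $1$, every $\gamma_i$ equals $1$. □

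### B.5 Proof of Theorem 4.1

We count time in rounds of $M$ tests, which does not change exponents. Write $b=b_\star$.

**Upper bound.** Fix a state $i$. The observations it sees can be generated from independent stacks, so its event $\mathcal G$ obeys the bound in App. B.2. Call a block quiet if $i$ sees no observation of a hypothesis that is young for $i$. Such a block exists, and on failure (2) holds in it with $y=b+\varepsilon$.

Suppose the target is not a candidate for $i$ in that block. The resolved hypotheses joined to its seeds through resolved hypotheses then form a basin with unresolved boundary. The argument for (5) and the width assumption bound the probability of this case by $t^{-M+O(\varepsilon)+o(1)}$.

It remains to treat the case in which (4) holds for every state. Now generate the target observations from one stack per tester, and let $W^{(j)}$ be the variable $W$ for the stack of tester $j$. State $i$ has seen an initial segment, of length less than $\ell$, of each stack $j\in G[i]$. By (3), (4) and Cauchy–Schwarz,

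$$\sum_{j\in G[i]}(W^{(j)})^2\ge(\theta v-C)^2\qquad\text{for every }i.$$

The definition of $d_f$ gives $\sum_j(W^{(j)})^2\ge d_f(G)(\theta v-C)^2$. A union bound over the $\ell^M$ choices of maximising counts, together with the $\chi^2_M$ tail, bounds the probability by $t^{-d_f(G)\theta^2+o(1)}$. Let $\varepsilon\downarrow0$ and use $d_f(G)\gamma_\star\le M$.

**An alternative world.** Fix $g\ne H^\star$ with $\mu_g=b$. As in App. B.3, condition on a finite initial history after which $g$ and $H^\star$ are candidates for every state and nobody has accepted $H^\star$. Such histories have positive probability, since any target observations they require can be very negative. Restart all counts, with the current posteriors as priors.

Fix $x<0$ and $0<\varepsilon<|x|$. Let $Q$ be the law under which the target's effect is $x$, and put $k_1=\lceil(u+1)^2/(b-x-\varepsilon)^2\rceil$.

**Lemma B.4 (Blocking on a network).** *There is an event $\mathcal E$ with $Q(\mathcal E)\ge c$ on which, during the first $t$ rounds:*

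*(a) every state that has seen a target observation has target posterior mean at most $x+\varepsilon$;*

*(b) for each $q$, the first $q$ target observations sum to at least $q(x-\varepsilon)-C$;*

*(c) no state tests the target after seeing $k_1$ observations of it;*

*(d) every state satisfies $\mathcal L$, $\mathcal D$ and the conclusion of Lemma B.1, with $U=\{H^\star\}$.*

*The constants are uniform over target prior means at most $x$ and over initial candidate sets containing $g$.*

*Proof.* Use one stack per tester and hypothesis. Choose $D\ge0$ at least as large as every state's value of $\kappa(\mu_0-x-\varepsilon)$ for the target. Require each target stack to satisfy

$$k(x-\varepsilon)-D'\le\sum_{j\le k}\xi_j\le k(x+\varepsilon)-D\qquad(k\ge1).$$

The upper inequalities have positive $Q$-probability, because the walk with increments $\xi_j-x-\varepsilon$ has negative drift and an unbounded first step. By the strong law, the probability remains positive when we add the lower inequalities with a large $D'$. Summing over stacks gives (a) and (b).

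Also require $\mathcal L$ and $\mathcal D$ for every state. We impose (L1) on every combination of initial stack segments of total length $k$. There are at most $(k+1)^M$ combinations, so (L1) still has probability tending to one. The intersection of all these requirements has probability at least $c$, as in Lemma B.2.

Received observations only increase counts, so the induction in Lemma B.1 is unchanged, and (d) follows. By (a), a state that has seen at least $k_1$ target observations has $br-Z\ge u+1$. Until (c) first fails, there are at most $Mk_1$ target observations, so $r\le C_1u$. The comparison of draws in Lemma B.2 now proves (c).

Finally, prior means at most $x$ permit $D=0$, and lowering them only makes (L3) more likely. There are finitely many candidate sets. □

**Change of measure.** Let $\mathcal F$ be an event determined by the first $t$ rounds, on which (b) holds and the target is tested $q\le ak_1$ times. On $\mathcal F$, the log-likelihood ratio of the true law to $Q$ is at least $-q[(\mu_\star-x)^2/2+\varepsilon(\mu_\star-x)]-C$. Therefore

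$$\Pr(\mathcal F)\ge Q(\mathcal F)\,t^{-a\rho-o(1)},\qquad \rho=\frac{(\mu_\star-x)^2+2\varepsilon(\mu_\star-x)}{(b-x-\varepsilon)^2}. \tag{7}$$

Letting $\varepsilon\downarrow0$, and then $x\uparrow0$ or $x\to-\infty$, makes $\rho$ arbitrarily close to $\gamma_\star$.

**Lower bound in (i).** On $\mathcal E$, nobody accepts the target. Label the target tests in time order, giving each the least positive integer not already used by its tester or the tester's neighbours. By (c), all labels are at most $k_1$. Tests with the same label are made by distinct, pairwise non-adjacent states. There are therefore at most $\alpha(G)k_1$ target tests. Apply (7) with $a=\alpha(G)$.

**Proof of (ii).** The upper bound follows from $d_f(G)=1$. For the lower bound, let state $1$ be a hub and start each round at its turn. Call a state *peripheral* if it is not adjacent to all others. Subscripts now denote states, and $X,r,Z$ refer to the target. Put $\lambda=L^{1/4}$.

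*A preparatory round.* Require the hub to test the target and observe a value in $[-3M\lambda-1,-3M\lambda]$. Then require each other state to test it and observe a value in $[2\lambda,2\lambda+1]$. Each required draw and observation deviates by $O(\lambda)$, so this round has probability $e^{-O(\lambda^2)}=t^{-o(1)}$.

Everyone sees the hub's observation first. Hence nobody accepts, and all target posterior means end below $x$. A peripheral state $j$ misses at least one positive observation, so

$$X_j\le X_1-\lambda,\qquad 0\le r_1^2-r_j^2\le C. \tag{8}$$

The second relation uses the common prior precision. Both relations persist until a peripheral state tests the target, since all other tests are seen by everyone.

Restart counts and apply Lemma B.4. We show that the $Q$-probability that $\mathcal E$ occurs and a peripheral state tests the target is $o(1)$. Before the first such test, on $\mathcal E$, we have $X_1\le0$ and at most $k_1$ target tests.

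*Early rounds.* Rounds $s\le s_0$ select $g$. For $s_0<s\le L^6$, a winning draw is at least $b/2$. By (8), a peripheral target draw reaches this level only if its noise is at least $br_j/2+\lambda/r_j\ge\sqrt{2b\lambda}$. This exceeds $\log s$, so $\mathcal D$ excludes it.

*Later rounds.* For $s>L^6$, a winning draw is at least $b-1/L$. Call a peripheral target draw *high* if it is at least $b-1/L$, and a hub target draw *high* if it is at least $b+1/L$. The conditional probabilities of high draws are $\bar\Phi(I_j)$ and $\bar\Phi(I_1)$, where

$$I_j=(b-1/L)r_j-Z_j,\qquad I_1=(b+1/L)r_1-Z_1.$$

Stop the process as soon as one of the following occurs: a peripheral state has tested the target; $X_1>0$; there have been more than $k_1$ target tests; the hub has made $\lceil L^6\rceil$ high draws; or $t$ rounds have ended.

Before stopping, $r_1^2=O(L)$, so (8) gives $r_jI_j\ge r_1I_1+\lambda/2$. Since $r_j\le r_1$ and $I_1\ge br_1$, we obtain $I_j\ge I_1+\lambda/(2r_1)$ and $I_j^2\ge I_1^2+b\lambda$. Hence

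$$\bar\Phi(I_j)\le e^{-b\lambda/2}\,\bar\Phi(I_1).$$

The expected sum of $\bar\Phi(I_1)$ over the hub's turns up to stopping equals its expected number of high draws, which is at most $\lceil L^6\rceil$. The value of $I_1$ changes in at most $k_1+1$ rounds. The expected number of high peripheral draws up to stopping is therefore at most

$$Me^{-b\lambda/2}\big(\lceil L^6\rceil+k_1+1\big)=o(1).$$

It remains to check that on $\mathcal E$ the hub's count of high draws does not stop the process. After round $s_0$, (L1) and (L2) imply that a non-target hypothesis with at least $L^5$ observations draws below $b+1/L$. Each high hub draw then leads to a test of the target or of a hypothesis with fewer than $L^5$ observations. There are thus at most $s_0+k_1+N\lceil L^5\rceil<L^6$ high hub draws.

On $\mathcal E$, a first peripheral target test therefore requires a high peripheral draw no later than the stopping time. So with $Q$-probability at least $c/2$, the event $\mathcal E$ occurs and no peripheral state tests the target. In that case there are at most $k_1$ target tests and no acceptance. Apply (7) with $a=1$, multiply by the probability of the preparatory round, and remove the initial conditioning by Fatou's lemma. □
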